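# Confluence Is Equivalent to Normalization in a Family of Lambda-Calculi with Casts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the lambda-calculus with three left-linear rules for function casts: a cast may move into an abstraction, move out of an application, or merge with an adjacent cast. Casts carry labels from a monoid with involution. We assume that some label is *directed*, a condition already met by a single self-cancelling cast. We prove that a pure term has a β-normal form if and only if every way of inserting casts into it yields a confluent term. For finite label monoids the proof goes through in $\mathrm{I}\Sigma_1$. With type-preserving casts, the Church–Rosser theorem for System F is therefore true but unprovable in second-order arithmetic, and the one for the Church encoding of Gödel's T is unprovable in Peano arithmetic. At simple types casts are definable, and the construction derives weak-head normalization from the ordinary Church–Rosser theorem without a logical relation.

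## 1 Introduction

Before automating the meta-theory of programming languages, we should know which kinds of argument its theorems require. Two recurring theorems are usually placed in different classes. Confluence is regarded as syntactic: once the right auxiliary relation has been found, it follows by structural inductions. Normalization calls for a logical relation, and for strong type systems no argument in first-order arithmetic can establish it.

This division is visible in the work of Schwartzentruber and Pientka [21], whose tactic for Beluga combines induction, inversion and focused proof search. Their case studies include the Church–Rosser theorem for the untyped lambda-calculus and weak-head normalization for the simply-typed one. They report that Twelf handles a Church–Rosser theorem automatically but cannot directly express the logical relation used for normalization. One might hope that confluence is always within reach of such tools, given enough lemmas. Some typed calculi do have confluence proofs that use normalization, through Newman's lemma, but this does not show that normalization is needed.

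In this paper we show that it can be needed in full. We give one small set of rewrite rules, independent of any type system, for which confluence and normalization are equivalent term by term (Theorem 2). The rules govern function casts, and the only assumption is that the label monoid contains a directed label. The calculus is left-linear and locally confluent, and it becomes confluent on all terms if either rule that moves a cast is deleted (Theorem 1).

The equivalence has two uses. At simple types it lets us derive the second of the two case studies above from the first (Section 3.1). For stronger type systems it gives true Church–Rosser theorems that are unprovable in Peano arithmetic and in second-order arithmetic (Section 3.2).

Each of our rules is familiar from coercion calculi, but we know of no earlier study of this combination as a rewrite system. Our casts preserve types and do not inspect them. The proofs have not been mechanized.

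## 2 Introduction to the cast calculus

We first describe the simplest instance of the calculus informally. We then give the general definition and its syntactic properties, and end with the main theorem.

### 2.1 Encoding the calculus

A cast $\langle M\rangle$ is a wrapper around $M$. When $M$ is used as a function, the wrapper is passed on to its argument and to its result. In the simplest instance two adjacent wrappers cancel, as happens when we swap the same two names twice. Omitting the congruence rules, the LF signature is as follows.

```
LF tm : type =
| app  : tm → tm → tm
| lam  : (tm → tm) → tm
| cast : tm → tm ;

LF step : tm → tm → type =
| beta  : step (app (lam M) N) (M N)
| c/lam : step (cast (lam M)) (lam \x. cast (M (cast x)))
| c/app : step (app (cast M) N) (cast (app M (cast N)))
| c/cmp : step (cast (cast M)) M ;
```

Take a closed term $t$ without casts, and put two casts around each of its variables and abstractions. Cancelling these pairs gives back $t$. We will see that the casts can also be moved and cancelled in a different pattern, which gives $\langle t\rangle$.

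No reduct of $t$ contains a cast. To join the two terms, we must therefore remove the cast from $\langle t\rangle$. That cast can pass through abstractions and variable-headed applications, but it has to wait in front of every β-redex. It disappears only when $t$ has been normalized. For $\Omega=(\lambda x.xx)(\lambda x.xx)$, the terms $\Omega$ and $\langle\Omega\rangle$ have no common reduct.

### 2.2 Theoretical foundation

#### 2.2.1 Grammar

A *label monoid* is a monoid $L$ with an operation $p\mapsto p^*$ such that $p^{**}=p$ and $(pq)^*=q^*p^*$. A label $a$ is *directed* if

$$(aa^*)^m\,a\;\neq\;(aa^*)^n\qquad\text{for all } m,n\ge 0 .$$

The following label monoids all have a directed label.

- Any non-trivial group, with $p^*=p^{-1}$. Every $a\ne1$ is directed. The two-element group gives the calculus of Section 2.1.
- The natural numbers under addition, with $p^*=p$. The number one is directed, since odd numbers are not even.
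- Pairs $(i,j)$ recording the two parties of a boundary, with $(i,j)(k,l)=(i,l)$, $(i,j)^*=(j,i)$, and a unit adjoined. Every pair of distinct parties is directed.

Terms are taken up to renaming of bound variables:

$$M,N,P,Q\;::=\;x\mid\lambda x.M\mid M\,N\mid\langle M\rangle_p\qquad(p\in L,\ p\neq1).$$

By convention $\langle M\rangle_1$ denotes $M$. Terms without casts are *pure* and are written $s,t,u$. The *erasure* $M^\circ$ is the pure term obtained by deleting all casts. The size $|M|$ is the number of nodes of $M$.

#### 2.2.2 Reduction

The relation $\to$ applies one of the following rules in an arbitrary context.

$$
\begin{array}{lrcl}
(\beta) & (\lambda x.M)\,N &\to& M[N/x]\\
(\mathrm{lam}) & \langle\lambda x.M\rangle_p &\to& \lambda x.\langle M[\langle x\rangle_{p^*}/x]\rangle_p\\
(\mathrm{app}) & \langle M\rangle_p\,N &\to& \langle M\,\langle N\rangle_{p^*}\rangle_p\\
(\mathrm{cmp}) & \langle\langle M\rangle_q\rangle_p &\to& \langle M\rangle_{pq}
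\end{array}
$$

Steps by the last three rules are *cast steps*, and $\approx$ is the equivalence relation they generate. A term is *confluent* if any two of its reducts have a common reduct. Deleting either (lam) or (app) gives a *one-way calculus*, in which $\approx$ is generated by the two remaining cast rules.

Nothing in this subsection requires a directed label.

**Lemma 1 (Basic properties).**

a) A cast step preserves the erasure, and a β-step induces a β-step on the erasure.

b) Every sequence of cast steps is finite.

c) The calculus is locally confluent.

d) If $M\approx N$ and $M^\circ$ is β-normal, then $M$ and $N$ have a common reduct. In a one-way calculus this holds without the assumption on $M^\circ$.

*Proof.* Part a) is immediate.

For b), fix the erasure and let $n$ be its size. Number its nodes from left to right, placing an abstraction before its body and an application between its function and its argument. A cast $\langle P\rangle_p$ belongs to the root node of $P^\circ$. Give a cast at node $i$ the weight $(n+2)^{n-i}$. Rules (lam) and (app) replace one cast by at most $n+1$ casts at later nodes, and (cmp) removes at least one cast. Hence the total weight decreases.

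For c), the rules are left-linear and closed under substitution, so two steps whose patterns do not overlap can be joined in the usual way. If both are cast steps, the join uses only cast steps. The rule $(\beta)$ overlaps with no rule. This leaves four overlaps.

| Term | Common reduct | Rules used |
|---|---|---|
| $\langle\langle\langle M\rangle_r\rangle_q\rangle_p$ | $\langle M\rangle_{pqr}$ | cmp |
| $\langle\langle\lambda x.M\rangle_q\rangle_p$ | $\lambda x.\langle M[\langle x\rangle_{q^*p^*}/x]\rangle_{pq}$ | lam, cmp |
| $\langle\langle M\rangle_q\rangle_p\,N$ | $\langle M\,\langle N\rangle_{q^*p^*}\rangle_{pq}$ | app, cmp |
| $\langle\lambda x.M\rangle_p\,N$ | $\langle M[\langle N\rangle_{p^*}/x]\rangle_p$ | lam, app, β |

For d), the last overlap needs both (lam) and (app), and it needs a β-redex in the erasure. Under either hypothesis, cast reduction is thus locally confluent on the terms with erasure $M^\circ$. By b) and Newman's lemma it has the Church–Rosser property on these terms. ∎

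We next show that the calculus is always confluent modulo $\approx$. For this we contract β-redexes through any casts that hide them. Let $\rightsquigarrow$ apply, in an arbitrary context, a rule

$$\langle\cdots\langle\lambda x.P\rangle_{p_k}\cdots\rangle_{p_1}\,Q\;\rightsquigarrow\;\langle P[\langle Q\rangle_{p^*}/x]\rangle_p\qquad(k\ge0,\ p=p_1\cdots p_k).$$

The case $k=0$ is $(\beta)$. These rules form a left-linear combinatory reduction system without overlaps, and every such system is confluent [15]. So $\rightsquigarrow$ is confluent.

**Lemma 2 (Confluence modulo casts).** The following hold in the full calculus and in both one-way calculi.

a) If $M\rightsquigarrow N$ then $M\to^*N$. The $\rightsquigarrow$-redexes of $M$ correspond bijectively to the β-redexes of $M^\circ$, and contraction commutes with erasure.

b) If $M\approx M'$ and $M\rightsquigarrow N$, then $M'\rightsquigarrow N'$ for some $N'\approx N$.

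c) If $M\to^*N_1$ and $M\to^*N_2$, then $N_1\rightsquigarrow^*P_1$ and $N_2\rightsquigarrow^*P_2$ for some $P_1\approx P_2$.

*Proof.* For a), merge the $k$ casts, move the resulting cast (if any) by (lam) or (app), and apply $(\beta)$. The correspondence is clear from the left-hand sides.

For b), let $M\to M'$ be one cast step. Fix a β-redex of the common erasure, and let $N$ and $N'$ result from contracting it by $\rightsquigarrow$ in $M$ and $M'$. It suffices to show $N\approx N'$, since this covers a step of a conversion in either direction. Write the redex of $M$ as displayed above. There are four cases.

- The cast step merges two of its $k$ casts. The product $p$ is unchanged, so $N=N'$.
- The cast step is (lam) at $p_k$. With $q=p_1\cdots p_{k-1}$, the contractum in $N'$ is $\langle\langle P[\langle\langle Q\rangle_{q^*}\rangle_{p_k^*}/x]\rangle_{p_k}\rangle_q$. It reduces to the contractum in $N$ by (cmp).
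- The cast step is (app) at $p_1$. With $q=p_2\cdots p_k$, the corresponding subterm of $N'$ is $\langle\langle P[\langle\langle Q\rangle_{p_1^*}\rangle_{q^*}/x]\rangle_q\rangle_{p_1}$. Again (cmp) gives $N$.
- Otherwise the two patterns do not overlap. Both relations are closed under substitution, and cast rules neither copy nor discard subterms. So $N$ reduces to $N'$ by the residuals of the cast step.

For c), induction on the reduction from $M$ to $N_i$, using b) at each β-step, gives $M\rightsquigarrow^*N_i'\approx N_i$. Confluence of $\rightsquigarrow$ gives a common $\rightsquigarrow$-reduct $P$ of $N_1'$ and $N_2'$. By b), $N_i\rightsquigarrow^*P_i\approx P$. ∎

**Theorem 1 (One-way casts).** For every label monoid, both one-way calculi are confluent on all terms.

*Proof.* Combine Lemma 2 a) and c) with Lemma 1 d). ∎

### 2.3 Confluence and normalization

We return to the full calculus and fix a directed label $a$. Put $e=aa^*$ and $f=a^*a$. For a pure term $t$ we define $\widehat t$ and $t^\dagger$ by

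$$
\begin{array}{lcl@{\qquad\qquad}lcl}
\widehat{x}&=&\langle\langle x\rangle_{a^*}\rangle_a & x^\dagger&=&x\\
\widehat{t\,u}&=&\widehat t\ \widehat u & (t\,u)^\dagger&=&t^\dagger\,\langle u^\dagger\rangle_f\\
\widehat{\lambda x.t}&=&\langle\langle\lambda x.\widehat t\,\rangle_{a^*}\rangle_a & (\lambda x.t)^\dagger&=&\lambda x.\langle t^\dagger[\langle x\rangle_f/x]\rangle_f .
\end{array}
$$

Let $t^\flat$ be the result of merging each displayed pair of casts in $\widehat t$ into one cast with label $e$. Let

$$t^\sharp=\langle t^\dagger\sigma\rangle_a,$$

where $\sigma$ replaces each free variable $y$ of $t$ by $\langle y\rangle_{a^*}$. The terms $\widehat t$, $t^\flat$ and $t^\sharp$ all have erasure $t$, and $|\widehat t\,|\le 3|t|$.

**Theorem 2 (Confluence is normalization).** Suppose that $L$ has a directed label. For every pure term $t$, the following are equivalent.

a) $t$ has a β-normal form.

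b) Every term with erasure $t$ is confluent.

c) $t^\flat$ and $t^\sharp$ have a common reduct.

Moreover, every common reduct of $t^\flat$ and $t^\sharp$ erases to the β-normal form of $t$.

The proof rests on two lemmas. The first says that $t^\flat$ and $t^\sharp$ are the ends of a short peak.

**Lemma 3 (The peak).** The term $\widehat t$ reduces to $t^\flat$ in at most $|t|$ cast steps, and to $t^\sharp$ in at most $2|t|$ cast steps.

*Proof.* The first claim holds by definition. We prove the second by induction on $t$. For a variable, $\widehat x=x^\sharp$. For an application, the induction hypotheses give

$$\widehat t\ \widehat u\;\to^*\;\langle t^\dagger\sigma\rangle_a\,\langle u^\dagger\sigma\rangle_a\;\to\;\big\langle t^\dagger\sigma\ \langle\langle u^\dagger\sigma\rangle_a\rangle_{a^*}\big\rangle_a\;\to\;\big\langle t^\dagger\sigma\ \langle u^\dagger\sigma\rangle_f\big\rangle_a=(t\,u)^\sharp .$$

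For an abstraction $\lambda x.t$, let $B$ be $t^\dagger$ with $\sigma$ applied to all free variables other than $x$. Then

$$
\begin{aligned}
\widehat{\lambda x.t}\;&\to^*\;\big\langle\big\langle\lambda x.\langle B[\langle x\rangle_{a^*}/x]\rangle_a\big\rangle_{a^*}\big\rangle_a\\
&\to\;\big\langle\lambda x.\langle\langle B[\langle\langle x\rangle_a\rangle_{a^*}/x]\rangle_a\rangle_{a^*}\big\rangle_a\\
&\to^*\;\big\langle\lambda x.\langle B[\langle x\rangle_f/x]\rangle_f\big\rangle_a=(\lambda x.t)^\sharp .
\end{aligned}
$$

We have used two steps for each application or abstraction, and one for each occurrence of a bound variable. ∎

The second lemma describes the reducts of $t^\sharp$. Since $ea=af$, we can define four classes of labels as follows, with $n\ge0$:

$$\mathsf o=\{e^n\},\qquad \mathsf i=\{f^n\},\qquad {\downarrow}=\{e^na\}=\{af^n\},\qquad {\uparrow}=\{a^*e^n\}=\{f^na^*\}.$$

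The involution preserves $\mathsf o$ and $\mathsf i$, and exchanges $\downarrow$ with $\uparrow$. Products satisfy

$$\mathsf{oo}\subseteq\mathsf o,\qquad \mathsf{ii}\subseteq\mathsf i,\qquad \mathsf o{\downarrow}\cup{\downarrow}\mathsf i\subseteq{\downarrow},\qquad \mathsf i{\uparrow}\cup{\uparrow}\mathsf o\subseteq{\uparrow},\qquad {\downarrow}{\uparrow}\subseteq\mathsf o .$$

That $a$ is directed means exactly that $\downarrow$ and $\mathsf o$ are disjoint. In particular, neither $\downarrow$ nor $\uparrow$ contains $1$.

Divide the variables into infinitely many *outer* variables $y$ and infinitely many *inner* variables $x$. We define three sorts of terms, where a class used as a subscript stands for any label in that class.

$$
\begin{array}{llcl}
\text{Neutral}&U&::=&y\mid U\,O\mid\langle U\rangle_{\mathsf o}\\
\text{Outer}&O&::=&U\mid\lambda y.O\mid\langle O\rangle_{\mathsf o}\mid\langle I\rangle_{\downarrow}\\
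\text{Inner}&I&::=&x\mid\lambda x.I\mid I\,I\mid\langle I\rangle_{\mathsf i}\mid\langle U\rangle_{\uparrow}
\end{array}
$$

**Lemma 4 (Invariant).**

a) Each of the three sorts is closed under reduction.

b) An outer term whose labels all lie in $\mathsf o$ has a β-normal erasure.

*Proof.* By induction on the grammar, each sort is closed under substitution of neutral terms for outer variables and of inner terms for inner variables.

For a), fix a derivation in the grammar, omitting productions with label $1$. By induction on this derivation it suffices to consider a step at the root. A neutral term is never an abstraction, so the following list is complete.

*Neutral terms.*

$$\langle U\rangle_{\mathsf o}\,O\to\langle U\,\langle O\rangle_{\mathsf o}\rangle_{\mathsf o}\qquad\quad\langle\langle U\rangle_{\mathsf o}\rangle_{\mathsf o}\to\langle U\rangle_{\mathsf o}$$

*Other outer terms.* In the second step we rename the bound variable to a fresh outer variable.

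$$\langle\lambda y.O\rangle_{\mathsf o}\to\lambda y.\langle O[\langle y\rangle_{\mathsf o}/y]\rangle_{\mathsf o}\qquad\quad\langle\lambda x.I\rangle_\downarrow\to\lambda y.\langle I[\langle y\rangle_\uparrow/x]\rangle_\downarrow$$

$$\langle\langle O\rangle_{\mathsf o}\rangle_{\mathsf o}\to\langle O\rangle_{\mathsf o}\qquad\langle\langle I\rangle_\downarrow\rangle_{\mathsf o}\to\langle I\rangle_\downarrow\qquad\langle\langle I\rangle_{\mathsf i}\rangle_\downarrow\to\langle I\rangle_\downarrow\qquad\langle\langle U\rangle_\uparrow\rangle_\downarrow\to\langle U\rangle_{\mathsf o}$$

*Inner terms.*

$$(\lambda x.I)\,I'\to I[I'/x]\qquad\quad\langle\lambda x.I\rangle_{\mathsf i}\to\lambda x.\langle I[\langle x\rangle_{\mathsf i}/x]\rangle_{\mathsf i}$$

$$\langle I\rangle_{\mathsf i}\,I'\to\langle I\,\langle I'\rangle_{\mathsf i}\rangle_{\mathsf i}\qquad\quad\langle U\rangle_\uparrow\,I\to\langle U\,\langle I\rangle_\downarrow\rangle_\uparrow$$

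$$\langle\langle I\rangle_{\mathsf i}\rangle_{\mathsf i}\to\langle I\rangle_{\mathsf i}\qquad\langle\langle U\rangle_\uparrow\rangle_{\mathsf i}\to\langle U\rangle_\uparrow\qquad\langle\langle U\rangle_{\mathsf o}\rangle_\uparrow\to\langle U\rangle_\uparrow$$

In each case the right-hand side has the sort of the left-hand side.

For b), the classes $\downarrow$ and $\mathsf o$ are disjoint, so the derivation never uses the production $\langle I\rangle_\downarrow$. The erasure is then generated by $U::=y\mid U\,O$ and $O::=U\mid\lambda y.O$. This is the grammar of β-normal forms. ∎

*Proof of Theorem 2.* Assume a), and let $N_1$ and $N_2$ be reducts of a term with erasure $t$. By Lemma 2 c), $N_1\rightsquigarrow^*P_1$ and $N_2\rightsquigarrow^*P_2$ with $P_1\approx P_2$. Their common erasure is a β-reduct of $t$, so it has a normal form by the ordinary Church–Rosser theorem. By Lemma 2 a), $P_1\rightsquigarrow^*Q_1$ with $Q_1^\circ$ normal. By Lemma 2 b), $P_2\rightsquigarrow^*Q_2\approx Q_1$. Lemma 1 d) now joins $Q_1$ and $Q_2$. This proves b).

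That b) implies c) follows from Lemma 3.

Finally, let $P$ be a common reduct of $t^\flat$ and $t^\sharp$. All labels of $t^\flat$ lie in $\mathsf o$, which is closed under products and the involution. So all labels of $P$ lie in $\mathsf o$. Regard the free variables of $t$ as outer and its bound variables as inner. Then $t^\dagger\sigma$ is inner and $t^\sharp$ is outer. By Lemma 4, $P$ is outer and $P^\circ$ is normal. By Lemma 1 a), $P^\circ$ is a β-reduct of $t$. This proves that c) implies a), and also the last claim. ∎

## 3 Applications to meta-theoretic proofs

We first use the peak of Lemma 3 to prove a normalization theorem. We then use Theorem 2 to show that certain confluence theorems have no syntactic proof.

### 3.1 Example

The running example of [21] is the simply-typed lambda-calculus with one base type $\mathsf b$ and one constant $c:\mathsf b$, which we treat as a free variable. Its normalization theorem is classical; the proof below is the new part. Besides type preservation, it uses three facts about *untyped* pure terms [3, 3.2.8, 3.3.8, 13.2.2]:

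- β-reduction is confluent.
- If $s'\to_\beta^*s_1$ and $s'\to_\eta^*s_2$, then $s_1\to_\eta^*s''$ and $s_2\to_\beta^*s''$ for some $s''$.
- Leftmost reduction terminates on every term that has a β-normal form.

**Theorem 3 (Weak-head normalization).** Every simply-typed term with no free variable other than $c$ weak-head reduces to $c$ or to an abstraction.

*Proof.* We first show that every such term $s$ of type $\mathsf b$ β-reduces to $c$.

Take the label monoid $(\mathbb N,+)$, whose unit is $0$, and the directed label $a=1$. Fix a fresh variable $g$. For $k\ge1$, define casts as pure terms by recursion on types:

$$\langle M\rangle_k^{\mathsf b}=\underbrace{g(\cdots(g}_{k}\,M)\cdots),\qquad\quad\langle M\rangle_k^{A\to B}=\lambda z.\langle M\,\langle z\rangle^A_k\rangle^B_k\quad(z\text{ fresh}).$$

Each of (lam) and (app) becomes a single β-step. Rule (cmp) becomes a β-reduction, by induction on the type. It is an identity at $\mathsf b$, and at $A\to B$ we have

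$$\langle\langle M\rangle_j\rangle_k\;\to_\beta\;\lambda z.\langle\langle M\,\langle\langle z\rangle_k\rangle_j\rangle_j\rangle_k\;\to_\beta^*\;\langle M\rangle_{k+j}.$$

Annotate every cast in the reductions of Lemma 3 with the type of its argument, and expand it. We obtain a peak of ordinary β-reductions from $\widehat s$ to $s^\flat$ and $s^\sharp$. By the Church–Rosser theorem these two terms have a common reduct $P$.

Every cast in $s^\flat$ and in $s^\dagger$ has label $2$. Consider the following grammars, in which $x$ ranges over the variables other than $c$ and $g$:

$$X::=x\mid c\mid\lambda x.X\mid X\,X\mid g\,(g\,X)\qquad\quad Y::=x\mid g\,c\mid\lambda x.Y\mid Y\,Y\mid g\,(g\,Y).$$

Both are closed under substitution for the variables $x$, and hence under β-reduction. The term $s^\flat$ is an $X$, and $s^\sharp=g\,(s^\dagger[g\,c/c])$ has the form $g\,Y$. So $P$ has both forms.

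Write $P=g^nQ$, where $Q$ is not of the form $g\,Q'$. Since $P$ is an $X$, the number $n$ is even. Since $P$ has the form $g\,Y$, the number $n$ is odd unless $Q=c$. Therefore $s^\flat\to_\beta^*g^nc$.

Replace every subterm $g\,Q$ by $Q$ throughout this reduction. We obtain $s'\to_\beta^*c$, where $s'\to_\eta^*s$, because a defined cast without $g$ is an η-expansion. Commuting β with η gives $s\to_\beta^*c$.

Now let $t$ have type $A_1\to\cdots\to A_n\to\mathsf b$. Choose $u_i:A_i$ of the form $\lambda\vec x.c$ and put $s=t\,u_1\cdots u_n$. An infinite weak-head reduction of $t$ would give an infinite leftmost reduction of $s$, which is impossible because $s$ has a normal form. So $t$ reaches an abstraction or a term with head $c$. By type preservation, $c$ has no arguments. ∎

The proof defines *terms* by recursion on types, but no *predicate*. Its only invariants are the two grammars.

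### 3.2 Evaluation

For a set $\mathcal C$ of pure terms, let $\mathrm{WN}(\mathcal C)$ state that every member of $\mathcal C$ has a β-normal form. Let $\mathrm{CR}(\mathcal C)$ state that every term whose erasure lies in $\mathcal C$ is confluent.

Let $\mathcal C_F$ be the set of pure terms typable in System F. If we add the typing rule that gives $\langle M\rangle_p$ the type of $M$, then a term is typable exactly when its erasure is. So $\mathrm{CR}(\mathcal C_F)$ is the Church–Rosser theorem for System F with casts. Let $\mathcal C_T\subseteq\mathcal C_F$ be the set of Church encodings of the terms of Gödel's T, formulated with iterators and products.

We use the following classical facts [9, Chapters 7, 11, 14, 15]. Every member of $\mathcal C_F$ has a normal form. Every function provably total in second-order arithmetic $\mathrm{PA}_2$ is represented in System F. Every function provably total in Peano arithmetic $\mathrm{PA}$ is represented in T, and the Church encoding preserves the function represented.

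**Theorem 4 (Strength of confluence).** Let $L$ be a finite label monoid with a directed label, for example the two-element group.

a) For every arithmetically defined $\mathcal C$, the theory $\mathrm I\Sigma_1$ proves $\mathrm{CR}(\mathcal C)\leftrightarrow\mathrm{WN}(\mathcal C)$.

b) $\mathrm{CR}(\mathcal C_F)$ is true and is not provable in $\mathrm{PA}_2$. For every function $h$ provably total in $\mathrm{PA}_2$, there are peaks of $O(n)$ steps, starting from terms of size $O(n)$ with erasure in $\mathcal C_F$, all of whose common reducts have size greater than $h(n)$.

c) The same holds with $\mathcal C_T$ and $\mathrm{PA}$ in place of $\mathcal C_F$ and $\mathrm{PA}_2$.

d) The untyped calculus is not confluent, and it is undecidable whether the ends of a given peak have a common reduct.

*Proof.* For a) we check that $\mathrm I\Sigma_1$ proves Theorem 2. Confluence of β and of $\rightsquigarrow$ follows by the usual parallel-reduction argument, whose constructions are primitive recursive. For Lemma 1 d), the weight from Lemma 1 b) bounds the number of cast steps, so normalization by leftmost cast steps is primitive recursive. Under the hypothesis of d), its result is invariant under a cast step. This is proved by induction on the weight with a $\Pi_1$ formula, which $\mathrm I\Sigma_1$ allows. All remaining arguments are primitive recursive transformations of terms, finite reductions and grammar derivations.

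For b), truth follows from Theorem 2 and normalization of System F. Write $\underline n$ for the $n$-fold application of the encoded successor to the encoded zero. If $H$ represents $h$, the normal form of $t=H\,\underline n$ is the Church numeral for $h(n)$, whose size exceeds $h(n)$. Lemma 3 and the last claim of Theorem 2 give the required peaks.

Suppose that $\mathrm{PA}_2$ proves $\mathrm{CR}(\mathcal C_F)$. By a) it proves $\mathrm{WN}(\mathcal C_F)$. If $d$ codes a typing derivation of a closed term $H_d:\mathsf{Nat}\to\mathsf{Nat}$, let $h(d)$ be the size of the normal form of $H_d\,\underline d$. Otherwise let $h(d)=0$. Then $h$ is provably total, so it is represented by some $H_d$. The normal form of $H_d\,\underline d$ is the numeral for $h(d)$, and so $h(d)>h(d)$, a contradiction.

Part c) is proved in the same way, with $d$ ranging over typing derivations of T.

For d), apply Theorem 2 to $\Omega$, and recall that it is undecidable whether a pure term has a normal form. ∎

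The following table collects our results for such an $L$.

| Calculus | Terms | Confluent | Provability |
|---|---|---|---|
| One-way | all | yes | in $\mathrm I\Sigma_1$ |
| Full, modulo $\approx$ | all | yes | in $\mathrm I\Sigma_1$ |
| Full | erasure in $\mathcal C_T$ | yes | not in $\mathrm{PA}$ |
| Full | erasure in $\mathcal C_F$ | yes | not in $\mathrm{PA}_2$ |
| Full | all | no | refuted by $\widehat\Omega$ |

This places a limit on automation. A development made of structural or lexicographic inductions, whose lemmas are first-order statements about finite derivations, can be arithmetized in $\mathrm{PA}$. No such development proves $\mathrm{CR}(\mathcal C_T)$, whatever auxiliary judgments, lemmas and search depth the user supplies. A stronger principle is needed, such as the definition of a logical relation by recursion on types.

The lower bound also holds when casts are unfolded according to their types. Extend Church-style System F, with its β- and η-rules, by a cast $\langle M\rangle^A:A$ for each $M:A$, and by the rules

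$$\langle M\rangle^{A\to B}\to\lambda x{:}A.\langle M\,\langle x\rangle^A\rangle^B\qquad\langle M\rangle^{\forall\alpha.A}\to\Lambda\alpha.\langle M\,\alpha\rangle^A\qquad\langle\langle M\rangle^A\rangle^A\to M .$$

For this variant we prove only one direction.

**Theorem 5 (Type-directed casts).** $\mathrm{PA}$ proves that confluence of the well-typed terms of this system implies $\mathrm{WN}(\mathcal C_F)$. Hence $\mathrm{PA}_2$ does not prove that they are confluent.

*Proof.* An unfolding followed by a β-step derives (lam) and (app). It also derives $\langle\Lambda\alpha.M\rangle\to^*\Lambda\alpha.\langle M\rangle$ and $\langle M\rangle\,B\to^*\langle M\,B\rangle$.

Given a well-typed cast-free $t$, form $\widehat t$ over the two-element group, with a pair of casts around each type abstraction as well. The proof of Lemma 3 gives a peak with ends $t$ and $t^\sharp$. The case of a type application is the second reduction just derived, and the case of a type abstraction is

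$$\langle\langle\Lambda\alpha.\langle M\rangle\rangle\rangle\to^*\langle\Lambda\alpha.\langle\langle M\rangle\rangle\rangle\to\langle\Lambda\alpha.M\rangle.$$

Join this peak and erase the types. Steps that concern only types become identities. Here $\mathsf o=\mathsf i=\{1\}$, and the sorts of Lemma 4 are also closed under unfolding and η:

$$\langle I\rangle_\downarrow\to\lambda y.\langle I\,\langle y\rangle_\uparrow\rangle_\downarrow\qquad\langle U\rangle_\uparrow\to\lambda x.\langle U\,\langle x\rangle_\downarrow\rangle_\uparrow\qquad\lambda y.U\,y\to U\qquad\lambda x.I\,x\to I .$$

The common reduct is outer, and it is cast-free because it is a reduct of $t$. So it is β-normal. The untyped term underlying $t$ thus has a βη-normal form, and therefore a β-normal form [3, 15.1.5]. The argument uses only arithmetical inductions. The last claim follows from Theorem 4 a) and b). ∎

## 4 Related work

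### 4.1 Confluence and its cost

The closest earlier results show that particular non-terminating terms can destroy confluence. Klop [14] proved that the untyped lambda-calculus with surjective pairing is not confluent, whereas the simply-typed version is [19]. Geuvers and Werner [8] showed that βη-confluence fails in a pure type system that has a fixed-point combinator. These results suggest that normalization is relevant to confluence, but they do not derive it from confluence. Theorem 2 does so for every term, using left-linear rules and no fixed-point combinator.

Ketema and Simonsen [13] and Fujita [7] bound the cost of the ordinary Church–Rosser theorem within the fourth Grzegorczyk class. Beckmann and Moser [4] study it from the viewpoint of proof complexity and prove exponential lower bounds. Ketema and Simonsen also construct, for each computable function, a first-order rewrite system whose joining reductions are at least that long. In Theorem 4 the rules are fixed, and only the class of terms varies.

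### 4.2 Casts and normalization proofs

Our three cast rules orient equations of the kind found in Henglein's coercion calculus [10]. Wrapping functions with reversed polarity on the argument is standard for higher-order contracts [6], and merging adjacent casts is the basis of space-efficient gradual typing [11]. The relation $\rightsquigarrow$ is modelled on Lévy's labelled β-reduction [17].

Two known ideas enter the main proof. The term $t^\sharp$ is the program for normalization by evaluation of Berger and Schwichtenberg [5], with $\downarrow$ and $\uparrow$ as reification and reflection. The sorts of Lemma 4 are close to the two-level calculus that Aehlig and Joachimski [2] use for its untyped form. Lemma 3 is a syntactic counterpart of the permutation invariance of lambda-terms studied by Läuchli [16], which also underlies equivariance in nominal logic [18]. What we add is that, once both levels share one syntax, this program and its input (with outer labels added) are the two ends of a linear-size peak.

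Normalization of the simply-typed calculus has been proved in Twelf by a combinatorial argument [1] and through an auxiliary logic with cut elimination [20]. In Beluga it is proved with stratified types [12, 21]. Theorem 3 gives a further route, which reuses the meta-theory of the untyped calculus.

## 5 Conclusion

We have presented a family of left-linear, locally confluent cast calculi in which confluence is equivalent to normalization. Their Church–Rosser theorems inherit the full logical strength of normalization for the underlying type system, so no choice of syntactic lemmas can automate them in general. At simple types the same construction replaces a logical relation by one appeal to the ordinary Church–Rosser theorem.

Three questions remain. Theorem 2 does not cover label monoids without a directed label, such as the one generated by a single idempotent label with $p^*=p$. We also do not know whether confluence of System F with surjective pairing implies normalization over a weak theory. Finally, it would be useful to mechanize Section 3.1 and measure how much of it the tactic of [21] can prove.

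## References

1. A. Abel. Normalization for the simply-typed lambda-calculus in Twelf. *ENTCS* 199, 2008.
2. K. Aehlig and F. Joachimski. Operational aspects of untyped normalisation by evaluation. *Mathematical Structures in Computer Science* 14(4), 2004.
3. H. Barendregt. *The Lambda Calculus: Its Syntax and Semantics*. Revised edition, North-Holland, 1984.
4. A. Beckmann and G. Moser. On complexity of confluence and Church-Rosser proofs. *MFCS*, 2024.
5. U. Berger and H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. *LICS*, 1991.
6. R. B. Findler and M. Felleisen. Contracts for higher-order functions. *ICFP*, 2002.
7. K. Fujita. On upper bounds on the Church-Rosser theorem. arXiv:1701.00637, 2017.
8. H. Geuvers and B. Werner. On the Church-Rosser property for expressive type systems and its consequences for their metatheoretic study. *LICS*, 1994.
9. J.-Y. Girard, Y. Lafont and P. Taylor. *Proofs and Types*. Cambridge University Press, 1989.
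10. F. Henglein. Dynamic typing: syntax and proof theory. *Science of Computer Programming* 22(3), 1994.
11. D. Herman, A. Tomb and C. Flanagan. Space-efficient gradual typing. *Higher-Order and Symbolic Computation* 23(2), 2010.
12. R. Jacob-Rao, B. Pientka and D. Thibodeau. Index-stratified types. *FSCD*, 2018.
13. J. Ketema and J. G. Simonsen. Least upper bounds on the size of confluence and Church-Rosser diagrams in term rewriting and λ-calculus. *ACM Transactions on Computational Logic* 14(4), 2013.
14. J. W. Klop. *Combinatory Reduction Systems*. PhD thesis, Utrecht University, 1980.
15. J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoretical Computer Science* 121, 1993.
16. H. Läuchli. An abstract notion of realizability for which intuitionistic predicate calculus is complete. In *Intuitionism and Proof Theory*, North-Holland, 1970.
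17. J.-J. Lévy. *Réductions correctes et optimales dans le lambda-calcul*. Thèse d'État, Université Paris 7, 1978.
18. A. M. Pitts. Nominal logic, a first order theory of names and binding. *Information and Computation* 186(2), 2003.
19. G. Pottinger. The Church-Rosser theorem for the typed λ-calculus with surjective pairing. *Notre Dame Journal of Formal Logic* 22(3), 1981.
20. C. Schürmann and J. Sarnat. Structural logical relations. *LICS*, 2008.
21. J. Schwartzentruber and B. Pientka. Semi-automation of meta-theoretic proofs in Beluga. *LFMTP*, 2023.
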